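# How much must the players reveal? Sharp bounds on the communication complexity of uncoupled equilibrium procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart and Mansour (2010) showed that $n$ players with two actions each, who know only their own payoffs, must transmit $\Omega(2^n)$ bits to reach a Nash equilibrium. We obtain sharp bounds in three cases: (1) reaching a pure Nash equilibrium deterministically takes $2^{n-o(n)}$ bits even in *exact potential games*; (2) in general games it takes $2^n\log n+O(2^n)$ bits, in the worst case and in a Bayesian setting; and (3) reaching a mixed Nash equilibrium, when each payoff is encoded by $r$ bits, takes between $(n-3)r2^n$ and $nr2^n$ bits, even with randomization. The exponent in (1) is twice the largest that a reduction from a two-party problem can give. By (3), disclosing all the payoffs is asymptotically optimal, leading constant included.

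## 1. Introduction

A Nash equilibrium is a state that no player wishes to leave, but the definition is silent on how the players get there. The question is most pressing when information is dispersed. In an *uncoupled* setting (Hart and Mas-Colell, 2003) a player starts out with his own payoff function, and whatever he learns about the others he learns from their behavior. Every dynamic of this kind is a communication protocol, so lower bounds on communication are lower bounds on the time to equilibrium (Conitzer and Sandholm, 2004).

For $n$ players with two actions each, Hart and Mansour (2010) proved that $\Omega(2^n)$ bits are needed to reach a pure Nash equilibrium, in the worst case or in a Bayesian setting, and likewise to reach a mixed one. Their upper bound is $n2^n$ bits when each payoff is encoded by one bit. The gap is much wider in games that are guaranteed to have pure equilibria: for games with the finite improvement property their lower bound is $\Omega(2^{n/2})$, and it uses four actions.

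Later work carried exponential bounds over to easier tasks. Babichenko and Rubinstein (2017) proved a bound of $2^{\Omega(n)}$ for approximate Nash equilibria, and Göös and Rubinstein (2018) a nearly optimal one in two-person games. For exact potential games, Babichenko et al. (2019) proved a bound of $2^{cn}$, for some constant $c>0$, for pure equilibria, and Babichenko and Rubinstein (2020) a bound of $2^{\Omega(\sqrt n)}$ for mixed ones. These results allow randomization, and they are obtained by dividing the players into two teams. In exact potential games that method cannot pass the exponent $n/2$, even against deterministic procedures (Section 6).

Here we return to the original model, in which each player is a separate party, and determine the communication complexity of:

1. reaching a pure Nash equilibrium in exact potential games, which is $2^{n-o(n)}$ for deterministic procedures (Section 3 and Appendix A);
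2. reaching a pure Nash equilibrium in general games, which is $2^n\log n+O(2^n)$, also in a Bayesian setting (Sections 3 and 4); and
3. reaching a mixed Nash equilibrium when payoffs are encoded by $r$ bits, which is $(n-O(1))r2^n$, also for stochastic procedures that may err (Section 5).

The matching procedures are given in Section 6. The main results are (1) and (3). Result (2) is a short adaptation to games of ideas known for multiparty set disjointness (Braverman and Oshman, 2015).

Thus a potential function does not lower the exponent of deterministic procedures, and for mixed equilibria no dynamic saves more than a vanishing fraction of the time that full disclosure takes.

## 2. Preliminaries

### 2.1. Game-theoretic setting

We follow the notation of Hart and Mansour (2010). The players are $1,\dots,n$, each has the actions $0$ and $1$, and $A=\{0,1\}^n$. A game is a list $(u_1,\dots,u_n)$ of functions $u_i:A\to\mathbb R$, and $\Gamma_2^n$ is the family of all such games. We write $a^{-i}$ for the actions of the players other than $i$. A mixed action of player $i$ is the probability $p_i$ of action $1$. For a function $f$ on $A$, $f(p)$ denotes its expectation when the players randomize independently according to $p=(p_1,\dots,p_n)$. A *Nash equilibrium* is a profile, pure or mixed, at which no player gains by deviating alone.

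A game is an *exact potential game* (Monderer and Shapley, 1996) if there is a function $\Phi:A\to\mathbb R$ such that, for each $i$, the difference $u_i-\Phi$ does not depend on $a_i$. Its pure equilibria are the local maxima of $\Phi$, and all its improvement paths are finite. Let $\mathcal P^n\subset\Gamma_2^n$ be the family of exact potential games with integer payoffs in $[-2^n,2^n]$.

Let $\mathcal U=U_1\times\dots\times U_n$ be a family of games, where $U_i$ is a set of payoff functions of player $i$. Its *encoding* is
$$\mathfrak{enc}(\mathcal U)=\max_{i,a}\ \log|\{u_i(a):u_i\in U_i\}|.$$
Its *magnitude* $\mathfrak{mag}(\mathcal U)$ is the largest number of bits needed to write one payoff as a fraction. Logarithms are to base 2, and $d_H$ is the Hamming distance.

### 2.2. Communication complexity background

In a *protocol*, several agents broadcast bits. The bits sent so far determine whether the protocol has ended and, if not, who speaks next. The next bit depends on those bits and on what the speaker knows. The complete string of bits is the *transcript*. No transcript is a prefix of another, so at most $2^c$ transcripts have length at most $c$.

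If agent $i$ knows only the $i$-th input, the inputs that produce a given transcript form a *rectangle* $X_1\times\dots\times X_n$. In the *number-on-the-forehead* model (Chandra et al., 1983) there are $k$ agents, and agent $j$ knows every input except the $j$-th. The inputs that produce a given transcript then form a *cylinder intersection*: a set $T_1\cap\dots\cap T_k$ where membership in $T_j$ does not depend on the $j$-th input. See Kushilevitz and Nisan (1997) for both facts.

Our lower bounds rely on two published theorems.

**Theorem 1** (Babai et al., 1992). *Let $k\ge2$, let $y_1,\dots,y_k$ be independent and uniform in $\{0,1\}^t$, and let $T$ be a cylinder intersection. Then*
$$\Bigl|\mathbf E\Bigl[\mathbf 1_T(y_1,\dots,y_k)\,(-1)^{\sum_{i=1}^t y_{1,i}y_{2,i}\cdots y_{k,i}}\Bigr]\Bigr|\le 2^{-t/4^k}.$$

The second concerns *pebbling* a directed acyclic graph. One starts with no pebbles. A pebble may be put on a vertex all of whose immediate predecessors carry pebbles, and a pebble may be removed at any time. Below, "predecessor" always means immediate predecessor.

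**Theorem 2** (Paul et al., 1977). *There is a constant $c_0>0$ such that, for every large $M$, some directed acyclic graph with at most $M$ vertices and in-degrees at most 2 has a vertex that cannot be pebbled without having at least $c_0M/\log M$ pebbles on the graph at once.*

### 2.3. Nash equilibrium procedures

A *procedure* is a protocol among the $n$ players in which player $i$ knows only $u_i$. When it ends, each player produces an output that depends on the transcript and on his payoff function.

In a *mixed Nash equilibrium procedure* for a family $\mathcal G$, player $i$ outputs $p_i$, and $p$ must be a Nash equilibrium whenever the game is in $\mathcal G$. In a *pure Nash equilibrium procedure* the outputs must form a pure equilibrium if one exists, and otherwise every player declares that there is none. The least worst-case numbers of bits are denoted by $\mathrm{CC}(\mathrm{MIXED},\mathcal G)$ and $\mathrm{CC}(\mathrm{PURE},\mathcal G)$. Procedures are deterministic unless called *stochastic*, in which case they may use shared randomness.

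Repeated play with observed actions is a procedure that sends $n$ bits per period. A lower bound of $c$ bits therefore gives a lower bound of $c/n$ periods.

## 3. Pure equilibria

For general games we determine the communication complexity up to a factor $1+o(1)$.

**Theorem 3.** *For every $n\ge2$,*
$$2^n\log\lfloor n/2\rfloor\le \mathrm{CC}(\mathrm{PURE},\Gamma_2^n)\le 2^n\log(n+1)+n(n+2).$$

The two inequalities follow from Theorem 10 and Proposition 16 below. The lower bound measures the cost of verifying that no pure equilibrium exists. In an exact potential game that cost is absent, and the players even share an objective that they can evaluate cheaply. Nevertheless the exponent stays the same.

**Theorem 4.** *Every pure Nash equilibrium procedure for binary-action exact potential games has communication complexity at least $2^{n-o(n)}$. More precisely,*
$$\mathrm{CC}(\mathrm{PURE},\mathcal P^n)\ge 2^{\,n-O(n/\log n)}.$$

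The proof starts from the following observation. Split the players into $k$ teams. A term of the potential that does not involve the actions of team $j$ can be dropped from that team's payoffs, while the other teams keep it. Such a term is written on the forehead of team $j$, and it can hold about $2^{(1-1/k)n}$ entries. We shall let $k$ grow slowly with $n$.

### 3.1. Reductions

In the rest of this section and in Appendix A, $n$ is large, $k$ is an integer with $2\le k\le(\log n)/4$, and
$$\ell=\Bigl\lfloor\frac{n-n^{2/3}}{k}\Bigr\rfloor,\qquad N=2^{(k-1)\ell},\qquad d=\Bigl\lceil\frac N{n^2}\Bigr\rceil,\qquad b=10\cdot4^k\lceil\log n\rceil .$$
Note that $b=O(\sqrt n\log n)$ and $2^{n/3}\le N\le2^{n-n/k}$.

**Claim 5.** *There is a directed acyclic graph on a set $V$ of at most $N$ vertices, with all in-degrees and out-degrees at most 2 and no isolated vertex, that has two vertices $v^*,v^\circ$ with the following properties. The edge $v^*\to v^\circ$ is the only edge leaving $v^*$ and the only edge at $v^\circ$. Pebbling $v^*$ requires more than $d$ pebbles.*

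**Proof.** Apply Theorem 2 with $M=N/4$, and let $v^*$ be the vertex it provides. This vertex needs at least $c_0N/(4n)>d$ pebbles. Keep only $v^*$ and the vertices from which it can be reached.

If $v$ has $o\ge1$ outgoing edges, replace them by a chain of copies $v\to v_1\to\dots\to v_o$, with an edge from $v_i$ to the $i$-th former successor of $v$. This adds at most $2M$ vertices. A pebbling of the new graph gives one of the old graph with no more pebbles: regard $v$ as pebbled when it or one of its copies is. Finally, add $v^\circ$. ∎

Put $W=V\setminus\{v^*,v^\circ\}$. The *pebbling problem* is the following number-on-the-forehead problem. The $j$-th input is a table $\alpha_j:W\to\{0,1\}^{b+1}$, which we extend by $\alpha_j(v^*)=\alpha_j(v^\circ)=0$. Define
$$g(y_1,\dots,y_k)=y_{1,0}+\sum_{i=1}^b y_{1,i}\cdots y_{k,i}\pmod 2,\qquad x_v=g(\alpha_1(v),\dots,\alpha_k(v)).$$
A *solution* is a vertex $v$ such that $x_v=0$ and $x_u=1$ for every predecessor $u$ of $v$. The transcript must determine a solution. Since $x_{v^*}=0$, a solution always exists, and $v^\circ$ is never one.

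Search problems of this type were studied by Raz and McKenzie (1999) and Göös and Pitassi (2018), and a two-party version is the starting point of Babichenko et al. (2019). We need a $k$-party reduction that uses only $k\ell+o(n)$ players. Its two properties are named after their counterparts in Hart and Mansour (2010).

**Proposition 6.** *There are a partition of the $n$ players into $k$ teams, a map $\nu:A\to V$, and a game $G_\alpha\in\mathcal P^n$ for each input $\alpha=(\alpha_1,\dots,\alpha_k)$, such that:*

- *Reducibility: if $a$ is a pure Nash equilibrium of $G_\alpha$, then $\nu(a)$ is a solution for $\alpha$.*
- *Constructibility: the payoff functions of team $j$ do not depend on $\alpha_j$.*

The construction is given in Appendix A.

### 3.2. A lower bound for the pebbling problem

We give each transcript a signed weight, so that the weights add up to 1 and each is tiny.

For $S\subset W$ put $x_S=\prod_{v\in S}x_v$. These monomials form a basis of the real functions on $\{0,1\}^W$. For $v\ne v^\circ$ let $\mathrm{pred}(v)\subset W$ be its set of predecessors. The indicator that $v$ is a solution is
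$$\psi_v(x)=(1-x_v)\,x_{\mathrm{pred}(v)},$$
where $x_{v^*}=0$.

The functional in the next lemma comes from the study of Nullstellensatz refutations of pebbling formulas (Buresh-Oppenheim et al., 2002; de Rezende et al., 2020). Here we also need a bound on its norm.

**Lemma 7.** *There is a linear functional $\Lambda$ on the real functions on $\{0,1\}^W$ such that:*

(i) $\Lambda(1)=1$;

(ii) *$\Lambda(\psi_vQ)=0$ for every $v\ne v^\circ$ and every polynomial $Q$ of degree at most $d-3$;*

(iii) *$|\Lambda(P)|\le n^{3d}\|P\|_\infty$ for every $P$.*

**Proof.** A *move* on a set $S\subset W$ adds or removes a vertex $v\in W$ with $\mathrm{pred}(v)\subset S$. Let $\mathcal F$ be the family of sets that can be reached from $\emptyset$ by moves, with all sets on the way of size at most $d$. Put $\Lambda(x_S)=1$ if $S\in\mathcal F$, and $\Lambda(x_S)=0$ otherwise. Then (i) holds.

For (ii) it suffices to take $Q=x_S$ with $|S|\le d-3$. Let $S'=S\cup\mathrm{pred}(v)$, so $|S'|\le d-1$. If $v\in W$, then $\psi_vx_S=x_{S'}-x_{S'\cup\{v\}}$. The two sets are equal or one move apart, so both or neither lie in $\mathcal F$. If $v=v^*$, then $\psi_vx_S=x_{S'}$. Here $S'\notin\mathcal F$, since otherwise $d$ pebbles would suffice for $v^*$.

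For (iii), the coefficient of $x_S$ in $P$ is an alternating sum of $2^{|S|}$ values of $P$. Also $|\mathcal F|\le(eN/d)^d\le(en^2)^d$. Hence $|\Lambda(P)|\le(2en^2)^d\|P\|_\infty\le n^{3d}\|P\|_\infty$. ∎

Choose $\alpha$ uniformly at random. The linear term of $g$ makes $x=(x_v)_{v\in W}$ uniform on $\{0,1\}^W$. For a set $T$ of inputs put $P_T(x)=\mathbf P[\alpha\in T\mid x]$. We approximate this function by a polynomial with exponentially small error, in the spirit of Sherstov (2014) and Rao and Yehudayoff (2015).

**Lemma 8.** *For every cylinder intersection $T$ there is a polynomial $Q_T$ of degree at most $d-3$ with $\|P_T-Q_T\|_\infty\le n^{-6d}$.*

**Proof.** The Fourier coefficient of $P_T$ at a nonempty $S\subset W$ is
$$\widehat{P_T}(S)=\mathbf E\bigl[\mathbf 1_T(\alpha)(-1)^{\sum_{v\in S}x_v}\bigr].$$
Fix all entries $\alpha_j(v)$ with $v\notin S$, and coordinate $0$ of all the other entries. Then $T$ restricts to a cylinder intersection. Up to a constant factor $\pm1$, the sign is that of Theorem 1 with $t=b|S|$. Averaging over what was fixed gives
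$$|\widehat{P_T}(S)|\le2^{-b|S|/4^k}\le n^{-10|S|}.$$
Let $Q_T$ consist of the Fourier terms with $|S|\le d-3$. For $i\ge d-2$ we have $\binom Ni\le(eN/i)^i\le n^{3i}$. Therefore
$$\|P_T-Q_T\|_\infty\le\sum_{i\ge d-2}n^{-7i}\le n^{-6d}.\qquad∎$$

**Proposition 9.** *Every deterministic protocol for the pebbling problem sends at least $3d\log n$ bits on some input.*

**Proof.** The transcripts partition the inputs into cylinder intersections $T$, so $\sum_TP_T=1$ and $\sum_T\Lambda(P_T)=1$. Let $v$ be the solution determined by $T$. Then $P_T$ vanishes wherever $\psi_v$ does, so $P_T=\psi_vP_T$. By Lemmata 7 and 8,
$$|\Lambda(P_T)|=\bigl|\Lambda\bigl(\psi_v(P_T-Q_T)\bigr)\bigr|\le n^{3d}n^{-6d}=n^{-3d}.$$
So there are at least $n^{3d}$ transcripts. ∎

**Proof of Theorem 4.** Take a pure Nash equilibrium procedure for $\mathcal P^n$ that sends at most $c$ bits. By constructibility, $k$ agents can run it on $G_\alpha$, with agent $j$ acting for team $j$. They then announce the $n$ output actions. By reducibility this solves the pebbling problem. Hence $c+n\ge3d\log n$, and so $c\ge N/n^2$. For $k=\lfloor(\log n)/4\rfloor$ we have $\log N=n-O(n/\log n)$. ∎

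## 4. Pure equilibria in a Bayesian setting

The lower bound of Theorem 3 also holds on average, when the game is drawn from a suitable commonly known prior.

**Theorem 10.** *For every $n\ge2$ there is a probability distribution over games in $\Gamma_2^n$ with payoffs in $\{0,1\}$ under which every pure Nash equilibrium procedure for $\Gamma_2^n$ sends at least $2^n\log\lfloor n/2\rfloor$ bits in expectation.*

To rule out a joint action, the players must in effect name someone who objects to it. The same phenomenon governs multiparty disjointness (Braverman and Oshman, 2015). Unlike the prior of Hart and Mansour (2010), ours correlates the payoffs of different players.

**Proof of Theorem 10.** Fix disjoint sets $I_0,I_1$ of $\lfloor n/2\rfloor$ players each. Choose uniformly a map $\phi$ that assigns to each $a\in A$ a player in $I_0$ if $\sum_ia_i$ is even, and a player in $I_1$ if it is odd. Put $u_i^\phi(a)=0$ if $i=\phi(a)$, and $u_i^\phi(a)=1$ otherwise. A deviation changes the parity, so player $\phi(a)$ gains by deviating from $a$. Thus the game has no pure equilibrium.

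Suppose that $\phi$ and $\phi'$ give the same transcript, and that $\phi(a)\ne\phi'(a)$. Give player $\phi(a)$ his payoff function under $\phi'$, and everyone else his payoff function under $\phi$. This game produces the same transcript, and every player declares that there is no pure equilibrium. But all players get their highest payoff at $a$, a contradiction.

So the $\lfloor n/2\rfloor^{2^n}$ games have distinct transcripts. The average length of a prefix-free set of strings is at least the logarithm of its size. ∎

## 5. Mixed equilibria

A lower bound for mixed equilibria is informative only when the payoffs are short. Hart and Mansour (2010) obtained $\Omega(2^n)$ with an encoding of one bit and a magnitude of $O(n)$ bits. For the same encoding we gain a factor of order $n$, obtain the optimal leading constant, and reduce the magnitude to a constant.

**Theorem 11.** *There is an $n_0$ such that for all $n\ge n_0$ and all integers $r\ge1$ there is a family $\mathcal U=U_1\times\dots\times U_n\subset\Gamma_2^n$ with $\mathfrak{enc}(\mathcal U)=r$ and $\mathfrak{mag}(\mathcal U)=O(r)$ for which*
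$$(n-3)r2^n\le\mathrm{CC}(\mathrm{MIXED},\mathcal U)\le nr2^n .$$
*Moreover, if the game is drawn uniformly from $\mathcal U$, then any procedure, deterministic or stochastic, ends at a Nash equilibrium within $(n-3)r2^n$ bits with probability at most $2^{-r2^n/(2n)}$.*

In repeated play, then, $(1-3/n)r2^n$ periods are necessary, and $r2^n$ periods suffice.

Hart and Mansour modify Jordan's (1993) game so that the indifference of one player transfers his private data to the mixed action of another. We make almost all players do this simultaneously. The difficulty is that the probabilities that carry the data are also the weights with which everybody else's data are averaged. We force these probabilities to decrease so fast that almost all joint actions have weights of different orders of magnitude, whatever the data are. Producing doubly exponentially small probabilities by repeated multiplication is a known device; see Etessami and Yannakakis (2010).

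Let $B=4^r$ and $\delta=1/(16B)$. Put $c=0$ if $n$ is even and $c=3$ if $n$ is odd, and let $m=(n-c)/2$. Each player $j$ has a *monitor* $\pi(j)$, a sign $\sigma_j$, and a *base target* $\tau_j:A\to[0,\delta]$, as follows.

- For $c<j\le c+m$, players $j$ and $j+m$ monitor each other, with $\sigma_j=-1$ and $\sigma_{j+m}=1$.
- For every $j>c$, the base target is $\tau_j(a)=\delta\prod_{i<j,\ i\ne\pi(j)}a_i$.
- If $c=3$, then $\pi$ is the cycle $1\to2\to3\to1$ on the first three players. Their signs are $-1,1,1$, and their base targets are the constants $\delta,\delta^2,\delta^4$.

So $\pi$ is a permutation, and the signs on each of its cycles multiply to $-1$.

Call $a\in A$ *regular* if it has no $m$ consecutive ones. Let $E_j$ be the set of regular $a$ such that $a_{\pi(j)}=0$ and $a_i=1$ for some $i>j$. The private data of player $\pi(j)$ is an arbitrary function $f_j:E_j\to\{0,\dots,B-1\}$. Extend it by zero to the other joint actions with $a_{\pi(j)}=0$, and then to all of $A$ so that it does not depend on $a_{\pi(j)}$.

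Write $f_j=f_j^0+2^rf_j^1$, where both parts take values in $\{0,\dots,2^r-1\}$. The payoff function of player $i=\pi(j)$ is
$$u_i(a)=\begin{cases}\sigma_j\bigl(a_j-\tau_j(a)-\delta f_j^0(a)\bigr),&\text{if }a_i=1,\\[2pt] \sigma_j\,\delta\,2^rf_j^1(a),&\text{if }a_i=0.\end{cases}$$
Let $\mathcal U$ be the family obtained from all choices of $f_1,\dots,f_n$. At a mixed profile $p$, the advantage of action $1$ over action $0$ for player $\pi(j)$ is
$$\sigma_j(p_j-\theta_j),\qquad\text{where }\ \theta_j=\tau_j(p)+\delta f_j(p).\tag{1}$$
Note that $0\le\tau_j(p)\le\theta_j<1$.

**Lemma 12.** *At every Nash equilibrium $p$ of a game in $\mathcal U$ we have $p_j=\theta_j\in(0,1)$ for all $j$.*

**Proof.** First consider a cycle of $\pi$ on which all the $\theta_j$ are positive. If $p_j\ne\theta_j$ for some $j$ on it, then by (1) player $\pi(j)$ plays a pure action, and
$$\operatorname{sign}(p_{\pi(j)}-\theta_{\pi(j)})=\sigma_j\operatorname{sign}(p_j-\theta_j).$$
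Going around the cycle reverses the sign, which is impossible. So $p_j=\theta_j$ on such a cycle. This covers the first three players when $c=3$.

Next we show by induction on $j$ that $p_j>0$. Let $j>c$, assume that $p_i>0$ for all $i<j$, and suppose that $p_j=0$. Then $p_j<\tau_j(p)\le\theta_j$. If $j\le c+m$, then (1) gives $p_{j+m}=1>\theta_{j+m}$, and then $p_j=1$. If $j>c+m$, then (1) gives $p_{j-m}=0$. Both are contradictions.

Hence all the $\theta_j$ are positive, and the first argument applies to every cycle. ∎

**Lemma 13.** *At every Nash equilibrium $p$ of a game in $\mathcal U$, the odds $z_j=p_j/(1-p_j)$ satisfy $1>z_1>\dots>z_n>0$ and*
$$z_j\le4\delta\prod_{i<j,\ i\ne j-m}z_i\qquad\text{for all }j.\tag{2}$$

**Proof.** For every $j$,
$$\tau_j(p)\le\delta\prod_{i<j,\ i\ne j-m}p_i.\tag{3}$$
For $j>c$ this follows from the definition. For $j\le c$ it follows from $p_1\ge\delta$ and $p_2\ge\delta^2$, which hold by Lemma 12. Since $m\ge2$, (3) gives $\tau_j(p)\le\delta p_{j-1}$ for $j\ge2$.

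We prove $p_j\le2\tau_j(p)$ by downward induction on $j$. If it holds for all $i>j$, then $p_i\le2\delta p_{i-1}$ for these $i$, and so $\sum_{i>j}p_i\le p_j$. The function $f_j$ vanishes unless some player $i>j$ plays $1$. Therefore
$$p_j=\tau_j(p)+\delta f_j(p)\le\tau_j(p)+\delta B\sum_{i>j}p_i\le\tau_j(p)+p_j/16,$$
which completes the induction.

Thus the $p_j$ are strictly decreasing and at most $2\delta<1/2$. Now (2) follows from (3) and $p_j\le z_j\le2p_j$. ∎

**Lemma 14.** *Let $p$ be a Nash equilibrium of a game in $\mathcal U$, and let $f_j\ne\tilde f_j$ be two possible data of player $\pi(j)$. Then $f_j(p)\ne\tilde f_j(p)$.*

**Proof.** Write $z^a=\prod_iz_i^{a_i}$, and order the regular joint actions by the value of $\sum_ia_i2^i$. We claim that $z^{a'}\le4\delta z^a$ whenever $a$ precedes $a'$.

Let $h$ be the last coordinate in which they differ, so $a_h=0$ and $a'_h=1$. Then
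$$z^{a'}/z^a\le z_h\Big/\prod_{i<h}z_i^{a_i}.$$
By (2) it suffices to show that $\prod_{i<h}z_i^{a_i}\ge\prod_{i<h,\ i\ne h-m}z_i$. If $h\le m$, this holds because all $z_i<1$. If $h>m$, regularity gives an index $i_0\in\{h-m,\dots,h-1\}$ with $a_{i_0}=0$. The left side is then at least $\prod_{i<h,\ i\ne i_0}z_i$, which is at least the right side because $z_{i_0}\le z_{h-m}$. This proves the claim.

Now
$$f_j(p)-\tilde f_j(p)=\prod_{i\ne\pi(j)}(1-p_i)\sum_{a\in E_j}\bigl(f_j(a)-\tilde f_j(a)\bigr)z^a .$$
Let $a$ be the first joint action with a nonzero coefficient in the sum. Its term has absolute value at least $z^a$. All later terms together have absolute value at most $Bz^a\cdot4\delta/(1-4\delta)<z^a$. So the sum is not zero. ∎

**Claim 15.** *For $n\ge n_0$, where $n_0$ does not depend on $r$, we have $\mathfrak{enc}(\mathcal U)=r$, $\mathfrak{mag}(\mathcal U)=O(r)$, and $\log|\mathcal U|\ge(n-5/2)r2^n$.*

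**Proof.** Each payoff entry takes either one value or $2^r$ values. All payoffs are multiples of $\delta^4=2^{-8r-16}$ in $[-1,1]$. This gives the first two statements.

There are $2^{n-1}$ joint actions with $a_{\pi(j)}=0$, and at most $n2^{n-m}$ of them are not regular. The number of them with $a_i=0$ for all $i>j$ is $2^{j-1}$ if $j>c+m$, and at most $2^j$ otherwise. Hence
$$\sum_j|E_j|\ge n2^{n-1}-2^n-2^{m+4}-n^22^{n-m}=(n-2-o(1))2^{n-1}.$$
Finally, $\log|\mathcal U|=2r\sum_j|E_j|$. ∎

**Proof of Theorem 11.** For the upper bound, every player broadcasts his payoff function, and all apply the same rule to select an equilibrium (Hart and Mansour, 2010, Proposition 16).

The lower bound follows from the last statement of the theorem. By averaging over the randomness, it suffices to prove that statement for a deterministic procedure. Call a game *solved* if the procedure ends at one of its equilibria within $L=(n-3)r2^n$ bits.

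Let $X=X_1\times\dots\times X_n$ be the rectangle of a transcript. Suppose that two solved games in $X$ differ only in the data of player $\pi(j)$, which are $f_j$ and $\tilde f_j$. Their outputs $p$ and $\tilde p$ then agree outside coordinate $\pi(j)$, and none of $\tau_j,f_j,\tilde f_j$ depends on that coordinate. Lemma 12 gives
$$\delta f_j(p)=p_j-\tau_j(p)=\tilde p_j-\tau_j(\tilde p)=\delta\tilde f_j(\tilde p)=\delta\tilde f_j(p),$$
contrary to Lemma 14. So $X$ contains at most $|X|/\max_i|X_i|\le|X|^{1-1/n}$ solved games.

At most $2^L$ transcripts have length at most $L$, and their rectangles are disjoint. By Hölder's inequality, at most $2^{L/n}|\mathcal U|^{1-1/n}$ games are solved. By Claim 15 their fraction is at most $2^{-r2^n/(2n)}$. ∎

## 6. Upper bounds

Full disclosure matches Theorem 11. For pure equilibria the players can do better, by never mentioning a joint action that has already been ruled out.

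**Elimination.** The players speak in the order $1,\dots,n$. Player $i$ eliminates those remaining joint actions at which he is not best-replying. He announces their number, and then the index of their set among all subsets of that size of the remaining joint actions. At the end the players output the first remaining joint action, or declare that there is none.

**Proposition 16.** *For every $n\ge2$, $\mathrm{CC}(\mathrm{PURE},\Gamma_2^n)\le2^n\log(n+1)+n(n+2)$.*

**Proof.** The joint actions that remain are exactly the pure equilibria. Each player uses $n+1$ bits for the number, and the rounded-up logarithm of a binomial coefficient for the index. The product of these coefficients counts the partitions of $A$ into $n+1$ labeled classes of given sizes, so it is at most $(n+1)^{2^n}$. ∎

This completes the proof of Theorem 3 and shows that the exponent in Theorem 4 is optimal. The next proposition shows that Theorem 4 needs both many parties and determinism. Part (ii) is the local search algorithm of Aldous (1983).

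**Proposition 17.** (i) *If the players form $k$ teams, and each team pools its information, then $O(n^22^{(1-1/k)n})$ bits suffice to reach a pure Nash equilibrium in $\mathcal P^n$ deterministically.*

(ii) *A stochastic procedure reaches a pure Nash equilibrium in $\mathcal P^n$ with $O(n^22^{n/2})$ bits in expectation.*

**Proof.** Normalize $\Phi(0,\dots,0)=0$. Changing one coordinate at a time expresses $\Phi(a)$ as a sum of $n$ payoff differences, each known to one player. So $\Phi(a)$ can be made public with $O(n^2)$ bits.

(i) Go over all joint actions of the players outside the largest team. For each one, that team knows $\Phi$ on the corresponding subcube up to a constant, and it announces a maximizer. Evaluating $\Phi$ at all these points finds a global maximum.

(ii) Evaluate $\Phi$ at $\lceil2^{n/2}\rceil$ independent uniform joint actions, and follow an improvement path from the best of them, at $n$ bits per step. The expected number of joint actions with higher potential than the starting point is at most $2^{n/2}$. ∎

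## 7. Extensions

### 7.1. Win–lose games

Reaching a mixed equilibrium takes $\Theta(n2^n)$ bits even if all payoffs are $0$ or $1$. Take $r=1$ in Theorem 11, so that each $(u_i(a)+1)/2$ is a multiple of $2^{-25}$ in $[0,1]$. Add 25 pairs of players, each pair playing its own game of matching pennies. In every equilibrium these players mix uniformly, so their actions define a number $\xi$ that is uniform on $\{2^{-25},2\cdot2^{-25},\dots,1\}$. Pay player $i$ one unit if $\xi\le(u_i(a)+1)/2$, and nothing otherwise. The equilibrium conditions of the original players are unchanged, and only 50 players were added.

### 7.2. A fixed number of teams

The proof of Theorem 4 allows each team to pool its information, and it works for every fixed $k\ge2$. With Proposition 17(i), it shows that the deterministic communication complexity of pure equilibria in $\mathcal P^n$, for the hardest division into $k$ teams, is $2^{(1-1/k)n\pm o(n)}$.

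### 7.3. Open questions

Theorem 4 concerns pure equilibria and deterministic procedures. We do not determine the $n$-party exponent for mixed equilibria of exact potential games, or for stochastic procedures in such games.

Theorem 11, like the mixed-equilibrium bound of Hart and Mansour, uses the fact that an exact equilibrium can have a very long description. It leaves open whether $\Omega(n2^n)$ bits are needed when the players need only come close to an exact equilibrium.

## Appendix A. Potential game reduction

We prove Proposition 6. The players simulate a walk that starts at $v^\circ$ and keeps moving to a predecessor $u$ with $x_u=0$. Most of them hold an address for the current vertex. A few others report the table entries there, and the $j$-th private term of the potential vetoes false reports about $\alpha_j$.

Local search with vetoes was introduced by Babichenko et al. (2019), and two alternating sets of reporting players were used by Babichenko and Rubinstein (2020). Here a single address is shared by $k$ teams, and each veto must be computed without seeing one block of it.

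### A.1. Addresses and tags

An *address* is a string $w\in\{0,1\}^{k\ell}$, divided into $k$ blocks of length $\ell$. Its *$j$-view* is the string obtained by deleting block $j$. For each $j$ there are $N$ possible $j$-views.

Suppose that each vertex $v$ has an address $w_v$. The *route* of an edge $e=(u,v)$ consists of the addresses $w_{e,0},\dots,w_{e,k\ell}$, where $w_{e,i}$ takes its first $i$ bits from $w_u$ and the rest from $w_v$. The *territory* $Z_v$ is the union of the routes of the edges at $v$. It contains $w_v$ and the addresses of all neighbors of $v$. From any $w\in Z_v$ other than $w_v$, one can move closer to $w_v$ by changing one bit, without leaving $Z_v$.

Two distinct vertices *conflict* if, for some $j$, their territories contain addresses with the same $j$-view.

**Lemma 18.** *The vertices can be given addresses, and tags of $\lceil5\log n\rceil$ bits, so that conflicting vertices have different tags.*

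**Proof.** Choose the addresses independently and uniformly. Fix $j$, a position $i$, and a view $z$. For each edge $e$, the address $w_{e,i}$ has $j$-view $z$ with probability $1/N$. For vertex-disjoint edges these events are independent. There are at most $2N$ edges, so the probability that the event occurs for $n$ pairwise disjoint edges is at most
$$\binom{2N}{n}N^{-n}\le\frac{2^n}{n!}.$$
There are at most $n^22^n$ triples $(j,i,z)$. So for some choice of addresses this happens for no triple.

Fix such a choice. Since every vertex lies on at most four edges, a set of edges that does not contain $n$ pairwise disjoint ones has at most $8n$ members. As $k\ell+1\le n$, each $j$-view occurs on at most $8n^2$ routes, and thus in at most $16n^2$ territories. A territory has at most $4n$ points, so a vertex conflicts with at most $64kn^3<n^5$ others. Assign the tags greedily. ∎

### A.2. States and heights

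The *$j$-th record* $R_j(v)$ of a vertex $v$ consists of the tag of $v$, then $\alpha_j(v)$, and then $\alpha_j(u)$ for the predecessors $u$ of $v$ in a fixed order. It is padded with zeros to length
$$q=\lceil5\log n\rceil+3(b+1).$$

A *register* has $2q$ bits and holds a binary string of length between $0$ and $q$. The symbols $0$ and $1$ are written as $10$ and $01$, and the unused positions at the end as $00$. Appending a symbol, or deleting the last one, changes a single bit. A *bank* consists of $k$ registers, with indices $1,\dots,k$.

A *state* $y$ consists of an address $w$ and two banks. It is *well formed* if every register holds a string. A state has $k\ell+4kq$ bits, and since $kq=O(\sqrt n\log^2n)$,
$$k\ell+4kq+k\le n.\tag{A.1}$$

Let $C_j$ be the set of states in which each of the two registers of index $j$ holds a prefix of $R_j(v)$, for some $v$ whose territory contains an address with the same $j$-view as $w$. The vertex $v$ may differ between the two registers. Of the $k$ tables, only $\alpha_j$ enters this definition. Membership in $C_j$ depends only on the $j$-view and on the two registers of index $j$.

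Call a register *compatible* with $v$ if its string is a prefix of the tag of $v$, or begins with that tag.

**Claim 19.** *Let $y\in C_j$ have address $w\in Z_v$. If a register of index $j$ is compatible with $v$, then it holds a prefix of $R_j(v)$.*

**Proof.** This is clear if the string is a prefix of the tag. Otherwise, let $v'$ be the vertex given by the definition of $C_j$. It has the same tag as $v$. If $v'\ne v$ the two would conflict, so $v'=v$. ∎

We next define a height function that does not depend on $\alpha$. Number the vertices by distinct integers $\rho(v)\in\{1,\dots,N\}$, so that $\rho(u)>\rho(v)$ whenever $u$ is a predecessor of $v$.

Consider a well-formed state with $w\in Z_v$, and a bank whose registers all hold strings of length $q$ that begin with the tag of $v$. Reading these strings as records of $v$ and applying $g$ gives *reported values* for $v$ and for its predecessors. The bank *certifies* $v$ if the reported value of $v$ is $0$.

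For a bank that certifies $v$, let $\lambda\le kq$ be the total number of symbols in the other bank. Its *progress* is given by the first of the following cases that applies.

- **Writing.** The address is $w_v$, some predecessor of $v$ has reported value $0$, and all registers of the other bank are compatible with the first such predecessor. The progress is $kq+k\ell+\lambda$.
- **Walking.** We have $\lambda=0$. The progress is $kq+k\ell-d_H(w,w_v)$.
- **Erasing.** In all other cases the progress is $kq-\lambda$.

By (A.1) the progress lies in $\{0,\dots,n-1\}$. The *score* of the bank is $n\rho(v)$ plus its progress. The *height* $H(y)$ is the largest score of a certifying bank in $y$. It is $0$ if $y$ is not well formed or has no certifying bank. Thus $0\le H\le2nN$.

If $H(y)>0$, the *vertex of $y$* is the $v$ with $\rho(v)=\lfloor H(y)/n\rfloor$. Call $y$ *valid* if $H(y)>0$ and $y\in C_1\cap\dots\cap C_k$.

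Let $y^\circ$ be the state with address $w_{v^\circ}$, with the records of $v^\circ$ in the first bank, and with the second bank empty. These records consist of a tag followed by zeros. So $y^\circ$ does not depend on $\alpha$, and it is valid for every $\alpha$.

**Lemma 20.** *If $y$ is valid and its vertex $v$ is not a solution, then changing one suitable bit of $y$ gives a valid state of greater height.*

**Proof.** Take a bank whose score is $H(y)$. By Claim 19 it holds the true records of $v$, so its reported values are true. Hence $x_v=0$. As $v$ is not a solution, it has a first predecessor $u$ with $x_u=0$. In each case below, we change one bit so that the bank still certifies $v$ and its progress increases.

*Erasing.* Here $\lambda\ge1$. Delete the last symbol of a nonempty register in the other bank. A prefix of a record remains a prefix, so the state stays in every $C_j$. The new progress is at least $kq-\lambda+1$.

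*Walking.* Here $w\ne w_v$, since otherwise the writing case would apply. Move $w$ one step closer to $w_v$ inside $Z_v$. Both registers of index $j$ hold prefixes of $R_j(v)$, so the state stays in every $C_j$. The progress increases by one.

*Writing.* Here $w=w_v\in Z_u$. By Claim 19, register $j$ of the other bank holds a prefix of $R_j(u)$, for every $j$. If all these registers were full, the other bank would certify $u$, with a score of at least $n\rho(u)>H(y)$. This is impossible, so some register $j$ is not full. Append to it the next symbol of $R_j(u)$. The state stays in $C_1\cap\dots\cap C_k$, and the progress increases by one. ∎

### A.3. The payoff functions

There is one player for each bit of the state $y$, and one for each of $k$ *switches* $s_1,\dots,s_k$. By (A.1) this uses at most $n$ players. The actions of the remaining players affect no payoff, and these players join arbitrary teams.

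Team $j$ controls block $j$ of the address, the two registers of index $j+1$, and the switch $s_{j+1}$, with indices taken modulo $k$. Put $K=2nN(2k+2)+2$ and
$$\Phi(y,s)=-d_H(y,y^\circ)+(2k+2)H(y)\prod_{j=1}^ks_j+\bigl(2\cdot\mathbf 1_{\{y=y^\circ\}}-1\bigr)\sum_{j=1}^ks_j-K\sum_{j=1}^ks_j\mathbf 1_{\{y\notin C_j\}}.$$
In the game $G_\alpha$, every player $i$ of team $j$ has the payoff function
$$u_i(y,s)=\Phi(y,s)+Ks_j\mathbf 1_{\{y\notin C_j\}}.\tag{A.2}$$

**Lemma 21.** *If $(y,s)$ is a local maximum of $\Phi$, then $y$ is valid and its vertex is a solution.*

**Proof.** If $s_j=1$ and $y\notin C_j$, then turning $s_j$ off gains at least $K-(2k+2)H(y)-1>0$. So $y\in C_j$ whenever $s_j=1$.

Suppose that $H(y)\prod_js_j=0$. There are three cases.

1. If $y=y^\circ$, then $H(y)>0$, so some switch is off. Turning it on gains at least $1$, because $y^\circ$ is valid.
2. If $y\ne y^\circ$ and some switch is on, then turning it off gains $1$.
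3. If $y\ne y^\circ$ and all switches are off, then moving $y$ one step toward $y^\circ$ gains $1$.

Each case contradicts local maximality. So all switches are on and $y$ is valid.

If the vertex of $y$ were not a solution, the change given by Lemma 20 would gain at least $-1+(2k+2)-2k=1$, again a contradiction. ∎

**Proof of Proposition 6.** The term added to $\Phi$ in (A.2) depends only on $s_j$, the $j$-view, and the registers of index $j$. Team $j$ controls none of these, so $G_\alpha$ is an exact potential game with potential $\Phi$. Its payoffs are integers of absolute value $O(k^2nN)$. This is at most $2^n$ for large $n$, because $N\le2^{n-n/k}$. Hence $G_\alpha\in\mathcal P^n$.

The added term cancels the only term of $\Phi$ that involves $\alpha_j$, which gives constructibility. Finally, let $\nu$ map a joint action to the vertex of its state, and to an arbitrary vertex if the height is $0$. This map does not depend on $\alpha$, and Lemma 21 gives reducibility. ∎
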